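# A Short Proof of the Distributed Scheduling Guarantee for Underlay Mobile Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the guarantee of Sarikaya, Inaltekin, Alpcan and Evans for distributed scheduling with $M$ mini-slots. When $n$ contenders have independent nonnegative weights with a common continuous distribution and finite mean, we show that their scheduler collects at least a fraction $(1-1/M)^{n-1}$ of the expected maximum weight. The proof is one application of the triangle inequality. The constant improves on the original one, holds for every $M$, and is best possible. A standard drift argument, given in full under finite second moments, then yields the utility and backlog bounds for centralized and distributed control. The distributed utility bound requires the weight assumption in every slot, and its overhead factor must compare the two schedulers at the same queue state. Two examples show that the original bound can fail if either requirement is dropped.

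**Index Terms.** Mobile edge networks, distributed scheduling, contention resolution, flow control, Minkowski's inequality.

## I. Introduction

### A. Background and Motivation

Edge devices that share a band with a core access point must keep their queues stable while limiting the interference they cause. Sarikaya, Inaltekin, Alpcan and Evans [1] give each device pair a weight that combines its backlog, rate and interference. A central scheduler serves the pair of largest weight.

Their channel-aware distributed scheduler (CADS) with uniform mapping needs no central scheduler. Each pair rounds the quantile of its weight to one of $M$ levels and signals in the corresponding mini-slot. The slot is lost if the highest occupied level is shared.

The main analytical result of [1] bounds this loss. For $n\le M$ contenders with independent and identically distributed (iid) weights, the expected scheduled weight is at least

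$$
\alpha(n)=\frac{1-(n/M)^n}{\left(1+\frac1{n-1}\right)^{n-1}} \tag{1}
$$

times the expected maximum weight [1, Theorem 5]. For $n=1$ the denominator is read as its limit, $1$. The utility guarantee for CADS [1, Theorem 6] is deduced from this bound.

The proof in [1, Appendix B] expands both expectations as sums over mini-slots. It bounds one sum term by term, splits off and absorbs its last $n-1$ terms, compares the remaining terms by their ratios, and estimates a power sum.

### B. Contributions

Our first contribution is a proof that needs none of these estimates. Write the quantile of a weight as

$$X=G+H/M,$$

where $G$ is the rounded quantile and $H$ is the rescaled rounding error. Ranking the pairs by $X$ is max-weight scheduling. Ranking them by $G$ is CADS. Ranking them by $H$ is a third scheduler, which cannot beat max-weight. For iid continuous weights, the three expected scheduled weights are the $(n-1)$th powers of a single norm, evaluated at $X$, $G$ and $H$. The triangle inequality therefore gives the factor $(1-1/M)^{n-1}$. This is Theorem 2, and its complete proof is in Appendix B-A.

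Second, we give a self-contained passage from weights to utilities under finite second moments. This step uses the standard drift method and is not new. It covers both the centralized guarantee [1, Theorem 3] and the distributed guarantee [1, Theorem 6].

The statement of [1, Theorem 6] needs two clarifications. It inherits the iid weight assumption from [1, Theorem 5], and its factor $\beta$ must be evaluated at a common queue state. We prove it in this form, with a better constant. Section VI shows that it is false without either clarification.

## II. Related Work

The closest work is [1] and its precursor [2]. We know of no proof of (1) other than the one in [1].

Channel-aware contention has a longer history. Qin and Berry [3] showed that a threshold version of ALOHA asymptotically retains a fraction $1/e$ of the centralized throughput. Shah, Mehta and Yim [4] optimized the map from metrics to timers for success probability and selection time. Scheduling by quantiles is studied in [5]. In work on prophet inequalities, Fischer and Schewior [6] bound the share of the expected maximum that comes from samples whose top bucket is shared, for geometrically spaced buckets.

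The quantile transform and the formula $\mathsf E[\max_i W_i]=n\mathsf E[W_1F(W_1)^{n-1}]$ are classical. The analogous formula for CADS is [1, Lemma 2]. We rederive both in one line. What we add is the use of the rounding error as a third ranking, which turns the comparison into a norm inequality.

The drift-plus-penalty method is presented in [7], and its use with imperfect schedulers appears in [7], [8]. Deterministic backlog bounds under flow control are also standard. They are discussed by Neely [9], from whom we take the use of the martingale strong law for sample-path averages.

## III. System Model, Scheduling and Stability Region

This section recalls the model of [1].

### A. System Model

There are $N$ pairs, each with transmit power $P$. In slot $t$, the channel state determines the rate $R_i(t)\ge0$ of pair $i$ and its interference gain $g_i(t)\ge 0$ to the access point. Channel states are iid over time. The average interference limit is $\gamma$, and the instantaneous limit is $\nu\in(0,\infty]$. The distributed analysis in [1] takes $\nu=\infty$.

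Pair $i$ admits $A_i(t)\in[0,A_{\max}]$ bits in slot $t$. Its long-term rate is

$$x_i=\limsup_{T\to\infty}\frac1T\sum_{t<T}A_i(t).$$

Its utility $U_i$ is increasing, concave and continuously differentiable on $[0,\infty)$, with $U_i(0)=0$.

We assume that $R_i$ and $g_i\mathbf 1\{Pg_i\le\nu\}$ have finite second moments. The first condition is stated in [1]. The second is automatic for finite $\nu$, and is otherwise implicit in the quadratic drift analysis used there. Thus the iid variables

$$
b(t)=\frac{\gamma^2}{2}+\frac12\sum_{i=1}^N\Big(A_{\max}^2+R_i(t)^2+P^2g_i(t)^2\,\mathbf 1\{Pg_i(t)\le\nu\}\Big)
$$

have a finite mean, which we call $B$.

### B. Scheduling and Queue Dynamics

Let $\mathcal I_i(t)\in\{0,1\}$ indicate that pair $i$ transmits. Let $\sigma\in(0,1]$ be the fraction of a slot available for data. As in [1], it scales both service and interference. The interference in slot $t$ is $y(t)=\sigma\sum_i\mathcal I_i(t)Pg_i(t)$. The data queues and the virtual interference queue start empty and obey

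$$
\begin{aligned}
Q_i(t+1)&=[Q_i(t)-\sigma\mathcal I_i(t)R_i(t)]^++A_i(t),\\
Z(t+1)&=[Z(t)+y(t)-\gamma]^+.
\end{aligned}\tag{2}
$$

The weight of pair $i$ is

$$W_i(t)=Q_i(t)R_i(t)-Z(t)Pg_i(t).$$

A scheduler activates at most one pair per slot, and that pair must have $W_i(t)\ge0$ and $Pg_i(t)\le\nu$. The *contenders* form the set

$$C(t)=\{i:W_i(t)>0,\ Pg_i(t)\le\nu\},$$

whose size is $N(t)$. The scheduled weight and the maximum weight are

$$
S(t)=\sum_i\mathcal I_i(t)W_i(t),\qquad W_*(t)=\max_{i\in C(t)}W_i(t),
$$

with $W_*(t)=0$ if $C(t)$ is empty. We write $\mathcal H_t$ for the history before slot $t$. It determines the current queues and is independent of the current channel state.

### C. Stability Region

The region $\Lambda$ consists of the rate vectors $r$ for which there are functions $J_i\ge0$ of the channel state such that $\sum_iJ_i\le1$, $J_i=0$ when $Pg_i>\nu$, and

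$$
\mathsf E[J_iR_i]\ge r_i\ \text{ for all } i,\qquad \sum_i\mathsf E[J_iPg_i]\le\gamma. \tag{3}
$$

The optimal utility $U^*$ is the supremum of $\sum_iU_i(r_i)$ over $r\in\Lambda\cap[0,A_{\max}]^N$. The cap is left implicit in [1], and no admitted rate can exceed it.

## IV. Dynamic Control with Exact or Approximate Scheduling

For a parameter $V>0$, the flow controller of [1] chooses

$$
A_i(t)\in\operatorname*{argmax}_{0\le a\le A_{\max}}\{VU_i(a)-Q_i(t)a\}. \tag{4}
$$

The following theorem converts a fraction of the maximum weight into the same fraction of the optimal utility.

**Theorem 1.** *In the model of Section III with flow control (4), suppose that for some $\rho\in[0,1]$ and all $t$,*

$$
\sigma\,\mathsf E[S(t)\mid\mathcal H_t]\ge\rho\,\mathsf E[W_*(t)\mid\mathcal H_t]. \tag{5}
$$

*Then, almost surely,*

$$
\sum_iU_i(x_i)\ge\rho U^*-\frac BV, \tag{6}
$$

$$
Q_i(t)\le VU_i'(0)+A_{\max}\quad\text{for all } i,t, \tag{7}
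$$

*and $\limsup_{T\to\infty} T^{-1}\sum_{t<T}y(t)\le\gamma$.*

*Proof:* The proof is given in Appendix A. ∎

Set $\epsilon=B/(NA_{\max})$ and $\kappa=\epsilon\sum_iU_i'(0)$. Then (7) gives the backlog bound in the form used in [1]:

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathsf E[Q_i(t)]\le\frac{B+V\kappa}{\epsilon}. \tag{8}
$$

The centralized scheduler has $\sigma=1$ and $S(t)=W_*(t)$, so (5) holds with $\rho=1$. In this case (6) and (8) are [1, Theorem 3].

## V. Channel-Aware Distributed Scheduling

We now verify (5) for CADS.

### A. Contention Resolution

Each of the $M$ mini-slots occupies a fraction $\tau<1/M$ of a slot, so $\sigma=1-M\tau$. Let $F_{i,t}$ be the cumulative distribution function (CDF) of $W_i(t)$ given $\mathcal H_t$ and $i\in C(t)$. Under uniform mapping, contender $i$ chooses mini-slot

$$
M-\lfloor MF_{i,t}(W_i(t))\rfloor. \tag{9}
$$

For a continuous CDF, this agrees almost surely with the threshold rule of [1]. A pair transmits exactly when its mini-slot is strictly earlier than that of every other contender.

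The analysis in [1, Theorem 5 and Appendix B] takes the weights to be conditionally iid with a density. We use the following consequence of that hypothesis.

**Assumption 1.** *Given $\mathcal H_t$ and $C(t)$, the contenders' weights are independent with CDFs $F_{i,t}$, and these CDFs are equal and continuous.*

This is an idealization, motivated in [1] by simulations in which the backlogs settle near a common value. It does not follow from iid channels alone, because the weights also depend on the backlogs.

### B. Performance of Uniform Mapping

The main result concerns a single slot.

**Theorem 2.** *Let $n,M\ge1$. Let $W_1,\dots,W_n$ be iid nonnegative weights with finite mean and continuous CDF $F$. Let $S$ be the weight of the pair whose value $\lfloor MF(W_i)\rfloor$ is strictly largest, with $S=0$ if there is no such pair. Then*

$$
\mathsf E[S]\ge\Big(1-\frac1M\Big)^{n-1}\mathsf E\Big[\max_iW_i\Big].
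$$

*For each $n$ and $M$, no larger constant holds for all such $F$.*

*Proof:* The inequality is proved in Appendix B-A, and its sharpness in Appendix B-B. ∎

For $M\ge n$ we have, with $0^0=1$,

$$
\Big(1-\frac1M\Big)^{n-1}\ge\Big(1-\frac1n\Big)^{n-1}=\Big(1+\frac1{n-1}\Big)^{-(n-1)}\ge\alpha(n). \tag{10}
$$

Hence Theorem 2, applied conditionally with $n=N(t)$, gives [1, Theorem 5]. It also gives the utility guarantee.

**Theorem 3.** *In the model of Section III, run CADS with uniform mapping and flow control (4). If Assumption 1 holds in every slot, then the conclusions of Theorem 1 and the bound (8) hold with*

$$
\rho=(1-M\tau)\Big(1-\frac1M\Big)^{N-1}.
$$

*In particular, if $M\ge N$, then $\sum_iU_i(x_i)\ge\beta\alpha(N)U^*-B/V$ almost surely, where $\beta=1-M\tau$.*

*Proof:* Apply Theorem 2 given $\mathcal H_t$ and $C(t)$. If $C(t)$ is empty, both $S(t)$ and $W_*(t)$ vanish. Since $N(t)\le N$, averaging over $C(t)$ gives (5). Now use Theorem 1 and (10). ∎

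The last assertion, together with (8), is [1, Theorem 6]. There $\beta$ is the ratio of the expected maximum weight under CADS, scaled by $\sigma$, to that under centralized scheduling. At a common queue state it equals $1-M\tau$, as [1] observes. The discussion in [1] also contemplates taking the two expectations along the separate trajectories of the two algorithms. We do not prove that version, because Example 1 below refutes it.

## VI. Numerical Examples

### A. Comparison of the Constants

The default simulation parameters in [1] are $N=100$ and $M=200$. For these values $\alpha(N)\approx0.370$, while $(1-1/M)^{N-1}\approx0.609$. For fixed $N\ge2$, the new constant tends to $1$ as $M\to\infty$, whereas $\alpha(N)\le1/2$.

### B. Necessity of the Two Clarifications

In both examples the rates are iid uniform on $[4,5]$, and $A_{\max}=5$, $M=20$, $\nu=\infty$ and $1-M\tau=1/10$. We take $Pg_i\le\gamma$ always, so $Z(t)=0$. CADS then serves at most $1/2$ bit per slot. The proof of (7) does not use (5), so the queues are bounded and each $x_i$ is at most the long-term service rate of pair $i$.

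**Example 1 (separate trajectories).** Let $N=1$, so that Assumption 1 holds. Let $U_1'$ equal $1$ on $[0,1]$, equal $1/100$ on $[2,\infty)$, and be linear in between.

Rule (4) admits at least $1$ bit when $Q_1<V$. Under CADS we therefore have $Q_1(t)\ge V-1/2$ for all large $t$. The rule admits at most $2$ bits when $Q_1>V/100$. The centralized scheduler offers at least $4$ bits of service, so it keeps $Q_1(t)\le V/100+5$.

The ratio along separate trajectories is thus eventually at least

$$\frac{1}{10}\cdot\frac{V-1/2}{V/100+5},$$

which exceeds $2$ for large $V$. Since $\alpha(1)=19/20$, using this ratio as $\beta$ would promise a utility of at least $1.9\,U^*-O(1/V)$. But the utility of CADS is at most $1/2$, and $U^*\ge1$.

**Example 2 (iid channels without Assumption 1).** Let $N=10$, $U_1(x)=x$, and $U_i(x)=x/10$ for $i\ge2$. For $V>5$, all queues are positive from slot $1$ onward, because a queue admits nothing only if it holds at least $V/10>1/2$ bits.

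Then $F_{i,t}(W_i(t))=R_i(t)-4$, whatever the backlogs. By symmetry, each pair wins at most one tenth of the slots in the long run. So $x_i\le1/20$, and the total utility is below $1/10$. On the other hand, $U^*\ge4$ and $\alpha(10)>1/3$, so $(1-M\tau)\alpha(10)U^*>2/15$. The utility bound therefore fails for large $V$.

## VII. Conclusion

For iid continuous weights, the contention loss of CADS with uniform mapping is bounded by one triangle inequality, which gives the sharp factor $(1-1/M)^{n-1}$. When this weight assumption holds in every slot, the standard drift argument carries the factor over to network utility. A guarantee that accounts for unequal backlogs would need further ideas or different thresholds.

## References

[1] Y. Sarikaya, H. Inaltekin, T. Alpcan and J. Evans, "Stability and dynamic control of underlay mobile edge networks," arXiv:1803.10623, 2018.

[2] Y. Sarikaya, H. Inaltekin, T. Alpcan and J. Evans, "Dynamic control of interference limited underlay D2D network," arXiv:1606.00534, 2016.

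[3] X. Qin and R. Berry, "Exploiting multiuser diversity for medium access control in wireless networks," in *Proc. IEEE INFOCOM*, 2003, pp. 1084–1094.

[4] V. Shah, N. B. Mehta and R. Yim, "Optimal timer based selection schemes," arXiv:0909.1241, 2009.

[5] S. Patil and G. de Veciana, "Measurement-based opportunistic scheduling for heterogenous wireless systems," *IEEE Trans. Commun.*, vol. 57, no. 9, 2009.

[6] F. Fischer and K. Schewior, "Prophet inequalities for mixtures of i.i.d. random variables," arXiv:2611.34264, 2026.

[7] L. Georgiadis, M. J. Neely and L. Tassiulas, "Resource allocation and cross-layer control in wireless networks," *Found. Trends Netw.*, vol. 1, no. 1, 2006.

[8] X. Lin and N. B. Shroff, "The impact of imperfect scheduling on cross-layer rate control in multihop wireless networks," in *Proc. IEEE INFOCOM*, 2005.

[9] M. J. Neely, "Queue stability and probability 1 convergence via Lyapunov optimization," arXiv:1008.3519, 2010.

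## Appendix A: Proof of Theorem 1

If $Q_i(t)>VU_i'(0)$, concavity and (4) force $A_i(t)=0$. This gives (7) by induction.

We now omit the argument $t$ where possible. Fix $r\in\Lambda\cap[0,A_{\max}]^N$ and functions $J_i$ as in (3). We have $W_*\ge\sum_iJ_iW_i$ pointwise, and the channel state is independent of $\mathcal H_t$. Hence

$$
\mathsf E[W_*\mid\mathcal H_t]\ge\sum_iQ_ir_i-\gamma Z. \tag{11}
$$

Put $L(t)=\frac12\big(Z^2+\sum_iQ_i^2\big)$ and $D(t)=\sigma\big(\mathsf E[S\mid\mathcal H_t]-S\big)$. Then

$$
\begin{aligned}
L(t+1)-L(t)&\le b+\sum_iQ_iA_i-\gamma Z-\sigma S\\
&\le b+D+\sum_iQ_i(A_i-\rho r_i)\\
&\le b+D+V\sum_i\big(U_i(A_i)-\rho U_i(r_i)\big).
\end{aligned}
$$

The first line comes from squaring (2). The second uses (5), (11) and $\rho\le1$. The third compares $A_i$ with $a=\rho r_i$ in (4) and uses $U_i(\rho r_i)\ge\rho U_i(r_i)$. Since $r$ was arbitrary, we may replace $\sum_iU_i(r_i)$ by $U^*$ in the final bound.

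By the strong law of large numbers, the averages of $b(t)$ tend to $B$ almost surely. The $D(t)$ are martingale differences. Their second moments are uniformly bounded, by (7) and $0\le S\le\sum_iQ_iR_i$. The martingale strong law states that the averages of any such sequence tend to $0$ almost surely (see [9, Theorem 4]).

Averaging over $t<T$ and applying Jensen's inequality therefore gives, almost surely,

$$
\frac{L(T)}T+V\rho U^*\le B+o(1)+V\sum_iU_i\Big(\frac1T\sum_{t<T}A_i(t)\Big).
$$

Since $L(T)\ge0$ and each $U_i$ is continuous and increasing, (6) follows. The right side is bounded in $T$, so $Z(T)=O(\sqrt T)$. Finally, (2) gives $\sum_{t<T}y(t)\le\gamma T+Z(T)$, which proves the interference bound. ∎

## Appendix B: Proof of Theorem 2

### A. The Inequality

For $n=1$ we have $S=W_1$, so let $n\ge2$. Define three scores for each pair:

$$
X_i=F(W_i),\qquad G_i=\frac{\lfloor MX_i\rfloor}{M},\qquad H_i=M(X_i-G_i).
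$$

Both $X_i$ and $H_i$ are uniform on $[0,1)$, and $G_i$ is uniform on $\{0,\frac1M,\dots,\frac{M-1}M\}$. So each score $Y\in\{X,G,H\}$ satisfies $\Pr(Y_j<u)=u$ at every value $u$ that it takes. Conditioning the $i$th term on $W_i$ and using independence gives

$$
\mathsf E\Big[\sum_{i=1}^nW_i\,\mathbf 1\{Y_j<Y_i\text{ for all }j\ne i\}\Big]
=n\,\mathsf E\big[W_1Y_1^{\,n-1}\big]=\|Y_1\|^{n-1}, \tag{12}
$$

where $\|\cdot\|$ is the $L^{n-1}$ norm for the finite measure $nW_1\,d\Pr$.

The left side of (12) equals $\mathsf E[\max_iW_i]$ for $Y=X$, and it equals $\mathsf E[S]$ for $Y=G$. For $Y=H$ it is at most $\mathsf E[\max_iW_i]$, because at most one indicator is nonzero. Thus $\|H_1\|\le\|X_1\|$. Since $G_1=X_1-H_1/M$, the triangle (Minkowski) inequality gives

$$
\|G_1\|\ge\|X_1\|-\frac{\|H_1\|}{M}\ge\Big(1-\frac1M\Big)\|X_1\|.
$$

Raising both sides to the power $n-1$ proves the inequality. ∎

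### B. Sharpness

For $n=1$ equality always holds. For $n\ge2$, take $W_i=X_i^k$ with the $X_i$ iid uniform on $[0,1]$. By (12) and $G_1\le1-1/M$,

$$
\mathsf E\Big[\max_iW_i\Big]=\frac n{k+n},\qquad
\mathsf E[S]\le\Big(1-\frac1M\Big)^{n-1}\frac n{k+1}.
$$

Letting $k\to\infty$ rules out every larger constant. ∎
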